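\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The price of ensemble collapse]{The price of ensemble collapse: sharp oracle
bounds for self-trained Tikhonov ensemble Kalman inversion}
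\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adaptive Tikhonov ensemble Kalman inversion learns its regularizer by treating the
current ensemble as if it were ground truth. We determine what this self-training
achieves for linear inverse problems in white noise. When the whole prior spectrum is
learned under an order constraint, the iteration converges to an explicit limit. The
limit is governed by the asymptotic ratio $\tau$ of ensemble variance to posterior
variance. For $\tau<1$ we prove an oracle inequality over all ordered spectral
filters, whose optimal leading constant is $(1+\sqrt{1-\tau})^2$. Thus the
uninflated method, whose ensemble collapses, loses exactly a factor $4$ against an
oracle that knows the truth. For mildly ill-posed problems the bound is
dimension-free after logarithmically many steps, and suitable inflation attains the
exact minimax constant on every Sobolev ball. For $\tau\ge1$, which includes a
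correctly calibrated Bayesian ensemble, the reconstruction diverges almost surely as
the discretization is refined. For a single regularization parameter, we show that
bilevel learning satisfies an oracle inequality, whereas the MAP update returns zero
in high dimension.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In a linear inverse problem one wishes to determine an element $u^\dagger$ of a
Hilbert space $X$ from indirect data
\begin{equation}\label{eq:inv}
y=Au^\dagger+\varepsilon\eta,
\end{equation}
where $A$ is a compact operator, $\eta$ is Gaussian white noise and $\varepsilon>0$
is known. After discretization, Tikhonov's method minimizes
\begin{equation}\label{eq:tik}
\mathcal I(u;y)=\frac1{2\varepsilon^2}\|y-Au\|^2+\frac12\|R^{-1/2}u\|^2 .
\end{equation}
Its accuracy depends on the prior covariance $R$, and the best $R$ depends on
$u^\dagger$.

Ensemble Kalman inversion (EKI) \cite{ILS13} and its Tikhonov variant (TEKI)
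\cite{CST20} solve such problems with interacting particles. Weissmann, Chada,
Schillings and Tong \cite{WCST22} proposed to learn $R$ during the run. The particles
take the place of ground-truth examples, the regularizer is fitted to them, and the
fitted regularizer then moves the particles. This procedure is circular: it could
reinforce the noise that it has already fitted, or shrink its own training set to
zero. In the experiments of \cite{WCST22} it nevertheless improves on a fixed
regularizer.

The aim of this article is to find out how close such a self-trained method comes to
the regularizer one would choose if $u^\dagger$ were known. The answer is a single
explicit constant, determined by how far the ensemble is allowed to collapse.

\subsection{Literature overview}
Well-posedness and collapse of stochastic EKI were established in \cite{BSWW19}. The
convergence theorem of \cite{WCST22} permits a time-dependent regularizer, under the
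hypothesis that it settles quickly. It does not address the statistical error of what
is learned. Error rates for EKI are known when the prior is fixed and the iteration
is stopped by a discrepancy principle \cite{PS21,TR24}. Guarantees for learning the
regularizer are available when independent ground-truth samples are given
\cite{CSTW20,ADLRS21,CDMRV23}. Multiplicative inflation can be tuned so that the
ensemble covariance tends to the posterior covariance; see \cite{CHMW26} and its
references. Overconfidence of priors fitted to earlier reconstructions is studied in
\cite{SA26}.

Iterated plug-in rules go back to Hoerl and Kennard \cite{HK70}; see \cite{BJ20} for
a related rule in inverse problems. Hemmerle \cite{Hem75} found the limit of the
coordinatewise iteration. It is a thresholding rule, the function $\phi_0$ below.
Josse and Wager \cite[Proposition~5]{JW16} obtained the same function for an iterated
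bootstrap in matrix denoising. These two results identify fixed points, and we shall
see that the coordinatewise limit does not regularize an ill-posed problem.

Monotone shrinkage by risk estimation or marginal likelihood was analysed by Beran
and D\"umbgen \cite{BD98} and by Ma, Foster and Stine \cite{MFS15}, with remainders
that grow with the dimension when the loss is not normalized. Their estimator is the
boundary case $\tau=1$ of our limit, with equal weights. Penalized blockwise Stein
rules attain the monotone oracle in inverse problems \cite{CT02,Mar08}. The benchmark
we use is therefore known to be attainable by estimators designed for that purpose.
What is new here is the exact performance of the self-training loop against it.

\subsection{Contributions of this work}
Let $\tau$ be the limiting ratio of ensemble variance to posterior variance. Without
inflation $\tau=0$, and a calibrated ensemble has $\tau=1$. For $\tau\le1$ put
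\begin{equation}\label{eq:kappa}
b=\sqrt{1-\tau},\qquad \kappa=(1+b)^2 .
\end{equation}

\begin{itemize}
\item We solve the coupled dynamics of the ensemble and the learned prior spectrum,
and find their limit in closed form (Theorem~\ref{thm:limit}).
\item For $\tau<1$, the mean squared error is at most that of the best ordered
filter, times a constant arbitrarily close to $\kappa$, plus a remainder that does
not depend on the truth (Theorem~\ref{thm:main}). The bound holds for all late
iterates, so no stopping rule is needed.
\item The constant $\kappa$ and the form of the remainder are optimal. If
$\tau\ge1$, or if the order constraint is dropped, the reconstruction diverges with
the dimension for every truth (Theorem~\ref{thm:sharp}). Some collapse of the
ensemble is therefore necessary.
\item Of the two scalar rules in \cite{WCST22}, bilevel learning satisfies an oracle
inequality and the MAP rule degenerates (Theorem~\ref{thm:scalar} and
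Proposition~\ref{prop:map}).
\end{itemize}

Throughout, the forward map is linear and the ensemble spans the discretization
space. Except in Remark~\ref{rem:matrix}, the learned covariance is diagonal in the
singular basis of $A$. We minimize the training losses of \cite{WCST22} exactly,
where Algorithms~1 and~3 of that paper take one gradient step. The analysis is
carried out for square-root ensembles, and Proposition~\ref{prop:stoch} transfers the
main result to perturbed observations.

Section~\ref{sec:teki} sets up the method. Section~\ref{sec:cov} treats covariance
learning and Section~\ref{sec:scalar} the scalar rules. Examples follow in
Section~\ref{sec:ex} and conclusions in Section~\ref{sec:conc}. The longer proofs are
in the Appendix.

\section{Tikhonov Ensemble Kalman Inversion}\label{sec:teki}

\subsection{Linear setting}
Let $A$ be injective, with singular system $A\varphi_k=\sigma_k\varphi_k'$ and
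$\sigma_1\ge\sigma_2\ge\dots>0$. We represent $u$ by the coordinates
$v_k=\sigma_k(u,\varphi_k)/\varepsilon$, write $\mu$ for the coordinates of
$u^\dagger$, and put $z_k=(y,\varphi_k')/\varepsilon$. Then
$\|u\|^2=\sum_kw_kv_k^2$ with $w_k=\varepsilon^2/\sigma_k^2$. The prediction norm
$\|Au\|^2$ has the same form with $w_k=\varepsilon^2$. We treat both at once.

\begin{assumption}
The data are $z_k=\mu_k+\xi_k$, with independent $\xi_k\sim\mathcal N(0,1)$. Errors
are measured in the norm $\|v\|^2=\sum_kw_kv_k^2$, where $0<w_1\le w_2\le\cdots$ and
$\|\mu\|<\infty$. The ensemble consists of $J>d$ particles in the space $\R^d$ of the
first $d$ coordinates.
\end{assumption}

Products, quotients and inequalities of vectors are componentwise, and $|\cdot|$ is
the Euclidean norm of $\R^d$. We discard the null event that some $z_k$ vanishes. Set
\[
\av f=\sum_{k\le d}w_kf_k,\qquad W_k=w_1+\dots+w_k,\qquad
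\Omega_d(c)=\sum_{k\le d}w_k\exp(-cW_k/w_k),
\]
with $W_0=0$. A \emph{filter} is a vector $t\in[0,1]^d$. Its risk is
\[
\cR(t)=\E\|tz-\mu\|^2=\av{(1-t)^2\mu^2+t^2}+\sum_{k>d}w_k\mu_k^2 .
\]
The last sum is common to all estimators considered, so we omit it in the proofs. For
$R=\diag(r)$ in these coordinates, the minimizer of \eqref{eq:tik} is $tz$ with
$t=r/(1+r)$.

Let $\cM$ be the cone of nonincreasing vectors. Filters in $\cM$ are called
\emph{ordered}, and our benchmark is the oracle risk
\[
\cR_d^*=\min\{\cR(t):t\in\cM\cap[0,1]^d\}.
\]
Ordinary and iterated Tikhonov regularization, spectral cut-off and Pinsker's filter
are ordered for every value of their parameters.

\subsection{Incorporation of regularization and variance inflation}
Fix a step size $h>0$ and an inflation parameter $\rho\in(0,1]$. Let $m_n$ and $C_n$
be the mean and covariance of the particles $v_n^{(j)}$, both normalized by $1/J$.
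Given a regularization covariance $R_{n+1}$, put $Fv=(v,v)$ and
\[
\Sigma=h^{-1}\diag(I,R_{n+1}),\qquad
K_n=\rho^{-1}C_nF^\top(\rho^{-1}FC_nF^\top+\Sigma)^{-1}.
\]
The particles are first inflated to $\mathring v^{(j)}=m_n+\rho^{-1/2}(v_n^{(j)}-m_n)$.
With perturbed observations they are then updated by
\begin{equation}\label{eq:stoch}
v_{n+1}^{(j)}=\mathring v^{(j)}+K_n\bigl((z,0)-F\mathring v^{(j)}-\zeta_{n+1}^{(j)}\bigr),
\qquad \zeta_{n+1}^{(j)}\sim\mathcal N(0,\Sigma)\ \text{i.i.d.}
\end{equation}
For $\rho=h=1$ this is the TEKI step of \cite[Section~2.2]{WCST22}. The square-root
form \cite{TABHW03} instead moves the particles deterministically, so that the Kalman
formulas
\begin{equation}\label{eq:kalman}
C_{n+1}^{-1}=\rho C_n^{-1}+h(I+R_{n+1}^{-1}),\qquad
C_{n+1}^{-1}m_{n+1}=\rho C_n^{-1}m_n+hz
\end{equation}
hold exactly. We use this form unless stated otherwise.

We start from $m_0=s_0z$ and $C_0=h^{-1}\diag(s_0)$, with $s_0\in(0,1]^d$. One step of
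\eqref{eq:kalman} with diagonal $R$ brings any centred ensemble with nonsingular
diagonal covariance to this form. The case $s_0\equiv1$ corresponds to a flat initial
prior and is called the \emph{diffuse start}.

Let $T_0=h$, $T_{n+1}=\rho T_n+h$ and $\tau_n=1/T_n$. Let $\gamma_n=h/T_{n+1}$, so that
$\frac1{n+2}\le\gamma_n<1$. If $R_n=\diag(r_n)$, induction in \eqref{eq:kalman} gives
\begin{equation}\label{eq:s}
m_n=s_nz,\quad C_n=\tau_n\diag(s_n),\quad
\frac1{s_{n+1}}=\frac{1-\gamma_n}{s_n}+\gamma_n\Bigl(1+\frac1{r_{n+1}}\Bigr).
\end{equation}
The Gaussian prior with filter $s_n$ has posterior covariance $\diag(s_n)$. Hence
$\tau_n$ is the ratio of ensemble variance to posterior variance, and
\[
\tau_n\downarrow\tau:=(1-\rho)/h .
\]

\subsection{The ensemble as training data}
The bilevel loss of \cite[Section~3.1]{WCST22} measures how well a filter recovers the
particles from synthetic data. With fresh noise $\xi'\sim\mathcal N(0,I)$ it is
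\begin{equation}\label{eq:train}
\cL(t;e_n)=\frac1J\sum_{j=1}^J\E_{\xi'}\bigl\|t(v_n^{(j)}+\xi')-v_n^{(j)}\bigr\|^2
=\av{(1-t)^2e_n+t^2},
\end{equation}
where $e_n=\frac1J\sum_j(v_n^{(j)})^2$. By \eqref{eq:s}, $e_n=s_n^2z^2+\tau_ns_n$.

\section{Adapting the regularization covariance}\label{sec:cov}

\subsection{Algorithmic approach}
Let $\Pi$ be the projection onto $\cM$ for the inner product $\av{fg}$. This is
weighted isotonic regression, and \cite[Chapter~1]{RWD88}
\begin{equation}\label{eq:minmax}
(\Pi f)_k=\min_{i\le k}\ \max_{k\le l\le d}\
\frac{w_if_i+\dots+w_lf_l}{w_i+\dots+w_l}.
\end{equation}
In particular $\Pi$ preserves inequalities and is positively homogeneous.

\begin{lemma}\label{lem:iso}
Let $f\ge0$ and $g=\Pi f$.
\begin{enumerate}
\item[(i)] $\av{xf}\le\av{xg}$ for $x\in\cM$, and $\av{\psi(g)f}=\av{\psi(g)g}$ for
every function $\psi$.
\item[(ii)] If $\psi\ge0$ and $\chi$ are nondecreasing functions, then
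$\Pi(\psi(g)f+\chi(g))=\psi(g)g+\chi(g)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S$ be a level set of $g$ and $x\in\cM$. Then $g+\theta x\one_S\in\cM$ for small
$\theta>0$. Hence $\av{(f-g)x\one_S}\le0$, with equality for constant $x$. Summation
over the level sets gives (i). In (ii), the proposed projection lies in $\cM$. The
residual $\psi(g)(f-g)$ is orthogonal to it, and has nonpositive inner product with
every $x\in\cM$. These properties characterize the projection onto a convex cone.
\end{proof}

For an ordered filter we have $-(1-t)^2\in\cM$. Hence $\cL(t;e)\ge\cL(t;\Pi e)$, with
equality if $t$ is a function of $\Pi e$. Minimizing $\cL(t;\Pi e)$ in each coordinate
shows that the best ordered filter in \eqref{eq:train} is $t=r/(1+r)$ with
$r=\Pi e_n$.

\begin{algorithm}[H]
\caption{Tikhonov EKI with a self-trained ordered covariance}\label{alg}
\begin{algorithmic}[1]
\For{$n=0,1,2,\dots$}
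\State compute the second moments $e_n=\frac1J\sum_j(v_n^{(j)})^2$
\State set $R_{n+1}=\diag(\Pi e_n)$
\State inflate the ensemble and perform one TEKI step with $R_{n+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

For constant weights the same argument shows that $r=\Pi e_n$ minimizes
$\sum_k(e_{n,k}/r_k+\log r_k)$ over positive $r\in\cM$. This is the hierarchical
objective of \cite[Section~3.3]{WCST22}, averaged over the ensemble. Thus
Algorithm~\ref{alg} covers both the bilevel and the hierarchical approach.

\subsection{Convergence of the coupled system}
Define
\[
Q_\tau(s)=\frac1{1-s}+\frac{1-\tau}s,\qquad
\phi_\tau(x)=\sup\{s\in(0,1):Q_\tau(s)\le x\},
\]
with $\sup\emptyset=0$. The function $\phi_\tau(x)$ is nondecreasing in $x$ and in
$\tau$. For $\tau<1$, the convex function $Q_\tau$ has minimum $\kappa$, attained at
$s_c=b/(1+b)\le\frac12$. For $\tau\ge1$ put $s_c=0$. In both cases $Q_\tau$ is strictly
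increasing on $(s_c,1)$. For $\tau\le1$,
\[
\phi_\tau(x)=\frac{x-\tau+\sqrt{(x-\tau)^2-4(1-\tau)x}}{2x}\quad(x\ge\kappa),
\qquad \phi_\tau(x)=0\quad(x<\kappa).
\]
In particular $\phi_1(x)=(1-1/x)_+$.

\begin{thm}\label{thm:limit}
Let $q=\Pi(z^2)$. For every start, Algorithm~\ref{alg} satisfies
$\limsup_ns_n\le\phi_\tau(q)$. If $s_{0,k}\ge s_c$ whenever $\phi_\tau(q_k)>0$, and in
particular if $s_0\ge\frac12$, then
\[
m_n\longrightarrow m_\infty:=\phi_\tau(q)\,z .
\]
\end{thm}

\begin{proof}
\emph{One coordinate.} Let $d=1$, $x=z^2$ and $p_n=1/s_n$. Then
\begin{equation}\label{eq:scalar}
p_{n+1}=(1-\gamma_n)p_n+\gamma_nf_n(p_n),\qquad f_n(p)=1+\frac{p^2}{x+\tau_np}.
\end{equation}
The right-hand side is increasing in $p_n$. The $f_n$ increase locally uniformly to a
function $f$, with $f(1)>1$ and
\[
f(p)-p=\frac{(p-1)\,(Q_\tau(1/p)-x)}{x+\tau p}\qquad(p>1).
\]
Put $p_*=1/\phi_\tau(x)\in(1,\infty]$ and let $1\le p'<p_*$. For large $n$, $f_n(p)-p$
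is bounded below by a positive constant on $[1,p']$. Since $\sum\gamma_n=\infty$, the
sequence eventually exceeds $p'$, and by monotonicity it does not return. Thus
$\liminf p_n\ge p_*$.

If $p_*<\infty$, then $f_n(p_*)\le f(p_*)=p_*$, so $[1,p_*]$ is invariant. If moreover
$s_0\ge s_c$, then $f_n(p)\le f(p)<p$ on $(p_*,p_0]$. Using $\sum\gamma_n=\infty$ again,
we obtain $p_n\to p_*$.

\emph{Reduction to one coordinate.} Suppose that $s_n$ is a nondecreasing function of
$q$. Lemma~\ref{lem:iso}(ii) gives $\Pi e_n=s_n^2q+\tau_ns_n$, so $s_{n+1}$ is again
such a function. For a start of this kind, coordinate $k$ therefore follows
\eqref{eq:scalar} with $x=q_k$ at all times.

\emph{General start.} The map $s_n\mapsto s_{n+1}$ preserves inequalities, because
$\Pi$ does. Comparison with the diffuse start gives the upper bound. For the lower
bound, compare with the start that equals $\max(s_c,\min_ks_{0,k})$ where
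$\phi_\tau(q)>0$, and $\min_ks_{0,k}$ elsewhere.
\end{proof}

We write $\psi_n(x)=1/p_n$ for the solution of \eqref{eq:scalar} with $p_0=1$, and
$\psi_\infty=\phi_\tau$. The proof shows that $s_n=\psi_n(q)$ for the diffuse start.

\subsection{Quantification of the reconstruction error}
We can now state the main result.

\begin{thm}\label{thm:main}
Let $\tau<1$ and $0<a<\min(b,\frac1{10})$, and run Algorithm~\ref{alg} from the
diffuse start. There are $n_0$ and $c>0$, depending only on $\rho$, $h$ and $a$, such
that for all $d$, $w$, $\mu$ and all $n_0\le n\le\infty$,
\begin{equation}\label{eq:main}
\E\|m_n-\mu\|^2\le(1+8a)\,\kappa\,\cR_d^*+\frac{400}{a^3}\,\Omega_d(a^6/8)+e^{-cn}W_d .
\end{equation}
\end{thm}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For mildly ill-posed problems the middle term is $O(\varepsilon^2)$, uniformly in $d$
(Section~\ref{sec:ex}). The next theorem shows that the constant, the remainder, the
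condition $\tau<1$ and the order constraint are all needed.

\begin{thm}\label{thm:sharp}
Run Algorithm~\ref{alg} from the diffuse start.
\begin{enumerate}
\item[(i)] Let $\tau<1$, and suppose that $\Omega_\infty(c)<\infty$ for all $c>0$.
Then for every $\kappa'<\kappa$,
\[
\sup_{d,\mu}\bigl\{\E\|m_\infty-\mu\|^2-\kappa'\cR_d^*\bigr\}=\infty .
\]
\item[(ii)] If $\mu=0$, then $\E\|m_n\|^2\ge\Omega_d(4)$ for all $\tau$ and all
$n\le\infty$.
\item[(iii)] If $\tau\ge1$, then for every $\mu$ and $w$, almost surely
$\|m_\infty\|\to\infty$ as $d\to\infty$.
\item[(iv)] If $\Pi$ is replaced by the identity, the conclusion of (iii) holds for
every $\tau\ge0$.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

The mechanism is visible in Theorem~\ref{thm:limit}. A block of modes survives when
its average of $z^2$ is at least $\kappa$, and noise contributes about $1$ to that
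average. A block with signal-to-noise ratio just below $\kappa-1$ is discarded, at
$\kappa$ times the cost paid by the oracle. When $\tau=1$ the threshold equals the
mean of the noise, and fluctuations cross it infinitely often.

\begin{remark}[Learning the eigenvectors]\label{rem:matrix}
The constant $\kappa$ does not come from the diagonal structure. Let $\tau<1$, and
suppose that $M\ge d$ data sets $z^i=\mu^i+\xi^i\in\R^d$ are given. The $\mu^i$ are
unobserved, i.i.d.\ and independent of the noise, with second moment matrix $\Lambda$.
Run one ensemble for each data set from the diffuse start, and train a common
unconstrained matrix $R_{n+1}$ on the pooled particles. The minimizer of the training
loss is their second moment matrix.

With $\widehat Q=\frac1M\sum_iz^i(z^i)^\top$, induction in \eqref{eq:kalman} gives
$m_n^i=\psi_n(\widehat Q)z^i$. Hence the learned reconstruction map is
$\phi_\tau(\widehat Q)$. If $\kappa-1$ is not an eigenvalue of $\Lambda$, this map tends
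almost surely to $S=\phi_\tau(I+\Lambda)$ as $M\to\infty$. By \eqref{eq:ellphi} below,
its error matrix satisfies
\[
(I-S)\Lambda(I-S)+S^2\preceq\kappa\,\Lambda(I+\Lambda)^{-1}.
\]
Here $\Lambda(I+\Lambda)^{-1}$ is the error matrix of the best linear reconstruction.
So self-training is within the factor $\kappa$ of supervised linear learning, in every
quadratic loss at once.
\end{remark}

\subsection{Extension to perturbed observations}
Theorem~\ref{thm:main} requires only logarithmically many steps. A finite-time
comparison therefore suffices to carry it over to \eqref{eq:stoch}.

\begin{proposition}\label{prop:stoch}
Let $\hat m_n$ be the ensemble mean of Algorithm~\ref{alg} with the update
\eqref{eq:stoch}, started from $J$ independent samples of $\mathcal N(m_0,C_0)$. There
is a constant $C$, depending only on $h$, with the following property. For $n\ge1$ and
$\beta\in(0,1)$, with probability at least $1-\beta$ given $z$,
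\[
|\hat m_n-m_n|\le C\,3^n(1+|z|^2)\sqrt{\frac{d+\log(1/\beta)}J},
\]
provided that the right-hand side is at most $1$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:stoch}.
\end{proof}

\section{Adapting the regularization parameter}\label{sec:scalar}

We now fix the shape of the prior and learn only its scale. Let $r^0\in\cM$ be
positive, and put
\[
R_n=\lambda_n^{-1}\diag(r^0),\qquad t_\lambda=\frac{r^0}{r^0+\lambda},\qquad t_\infty=0 .
\]
In this section $\rho=1$ and $s_0=t_{\lambda_0}$ with $\lambda_0>0$. By \eqref{eq:s},
$s_n=t_{\bar\lambda_n}$, where $\bar\lambda_n$ is the arithmetic mean of
$\lambda_0,\dots,\lambda_n$.

\subsection{Bilevel learning}
Let $\lambda_{n+1}$ be the smallest minimizer of $\cL(t_\lambda;e_n)$ over
$\lambda\ge\lambda_0$. It exists, since
\begin{equation}\label{eq:deriv}
\lambda\,\partial_\lambda\cL(t_\lambda;e)
=2\av{t_\lambda(1-t_\lambda)((1-t_\lambda)e-t_\lambda)}
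\end{equation}
is positive for $\lambda>\max_kr_k^0/e_k$.

\begin{thm}\label{thm:scalar}
The sequence $\lambda_n$ increases to a limit $\hat\lambda\le\infty$, and
$m_n\to t_{\hat\lambda}z$. Suppose that
\begin{equation}\label{eq:reg}
\av{t_\lambda^2}\le K\av{t_\lambda^2(1-t_\lambda)}\qquad\text{for all }\lambda\ge\lambda_0 .
\end{equation}
Then, with an absolute constant $C$, for every $\mu$,
\[
\E\|t_{\hat\lambda}z-\mu\|^2\le CK\inf_{\lambda\ge\lambda_0}\cR(t_\lambda)
+CK^2\,\Omega_d\Bigl(\frac1{128K^2}\Bigr).
\]
\end{thm}

\begin{proof}
See Appendix~\ref{app:scalar}.
\end{proof}

Condition \eqref{eq:reg} holds, with $K$ independent of $d$ and $\varepsilon$, if
$w_k/w_1$ and $r_k^0/r_1^0$ are comparable to powers of $k$ and $\lambda_0\ge r_d^0$.
Indeed, let $k\le N$ be the indices with $t_{\lambda,k}>\frac12$, so that $N<d$. The
other indices satisfy \eqref{eq:reg} termwise with $K=2$. The indices $N/2\le k\le N$
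carry a fixed fraction of $W_N$, and on them $t_\lambda^2(1-t_\lambda)$ is bounded
below, because $r_k^0\lesssim r_{N+1}^0\le\lambda$.

\subsection{MAP formulation}
Algorithm~2 of \cite{WCST22} sets $\lambda_{n+1}=d/\sum_k(e_{n,k}/r_k^0)$, truncated at
an upper bound $\lambda_{\max}\ge\lambda_0$. We allow $\lambda_{\max}=\infty$.

\begin{proposition}\label{prop:map}
For every $\mu$, almost surely for all large $d$, the MAP rule gives
$\bar\lambda_n\to\lambda_{\max}$. Without truncation, $m_n\to0$.
\end{proposition}

\begin{proof}
Since $\bar\lambda_n/r^0=(1-s_n)/s_n$,
\[
\bar\lambda_n\sum_k\frac{e_{n,k}}{r_k^0}
=\sum_k(1-s_{n,k})(s_{n,k}z_k^2+\tau_n)\le\frac{|z|^2}4+\tau_nd .
\]
As $\sum_k\mu_k^2<\infty$, almost surely $|z|^2\le2d$ for all large $d$. Once
$\tau_n\le\frac14$, it follows that
$\lambda_{n+1}\ge\min(\lambda_{\max},\frac43\bar\lambda_n)$. Since
$\sum\gamma_n=\infty$, the averages converge to $\lambda_{\max}$.
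\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Mildly ill-posed problems}
Let $\sigma_k\asymp k^{-\alpha}$ with $\alpha>0$, and use the norm of $X$. Then
$W_k/w_k\asymp k$, so that
\begin{equation}\label{eq:omega}
\Omega_\infty(c)\lesssim\varepsilon^2c^{-2\alpha-1}\qquad(0<c\le1).
\end{equation}
Let $\mathfrak r_\varepsilon$ be the minimax risk over all estimators on the Sobolev ball
\[
\mathcal E=\Bigl\{u:\sum_kk^{2\nu}(u,\varphi_k)^2\le L^2\Bigr\}.
\]
Pinsker's theorem \cite{Pin80,CT02} states that
$\mathfrak r_\varepsilon\asymp\varepsilon^{4\nu/(2\nu+2\alpha+1)}$, and that a filter
$t_k=(1-(k/N)^\nu)_+$ with $N\asymp\varepsilon^{-2/(2\nu+2\alpha+1)}$ has maximal risk
$(1+o(1))\mathfrak r_\varepsilon$ on $\mathcal E$.

\begin{corollary}\label{cor}
Take $d=\lceil\varepsilon^{-2}\rceil$ and the diffuse start. The following hold as
$\varepsilon\to0$ for all $\nu,L>0$, which the algorithm does not use.
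\begin{enumerate}
\item[(i)] Fix $\rho,h,a$ as in Theorem~\ref{thm:main}. There is $C$, independent of
$\nu$ and $L$, such that for all $n\ge C\log(1/\varepsilon)$,
\[
\sup_{\mathcal E}\E\|m_n-\mu\|^2\le\bigl((1+8a)\kappa+o(1)\bigr)\mathfrak r_\varepsilon .
\]
\item[(ii)] If $\tau=1-(\log\varepsilon)^{-2}$, then
$\sup_{\mathcal E}\E\|m_\infty-\mu\|^2=(1+o(1))\mathfrak r_\varepsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
Pinsker's filter is ordered, and $N\le d$ for small $\varepsilon$. Also $W_d$ grows
polynomially in $1/\varepsilon$. Now apply \eqref{eq:main} and \eqref{eq:omega}. In
(ii) take $a=b/2$. The remainder is then $\varepsilon^2$ times a power of
$\log(1/\varepsilon)$, which is $o(\mathfrak r_\varepsilon)$.
\end{proof}

For $n=\lceil C\log(1/\varepsilon)\rceil$, the quantities $3^n$, $w_d$ and $\E|z|^2$ are
polynomially bounded in $1/\varepsilon$. By Proposition~\ref{prop:stoch} and Markov's
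inequality, polynomially many particles give $\|\hat m_n-m_n\|\le\varepsilon$ with
probability at least $1-\varepsilon$.

\subsection{Linear partial differential equation}
Suppose that the solution of $-p''+p=u$ on $(0,\pi)$, with Dirichlet conditions, is
observed in white noise. Then $\sigma_k=(1+k^2)^{-1}$, and Algorithm~\ref{alg} attains
the rate $\varepsilon^{4\nu/(2\nu+5)}$ for every $\nu$.

Compare this with $R=\lambda^{-1}I$ in \eqref{eq:tik}. For fixed $u^\dagger\ne0$ and
$\theta=\varepsilon^2\lambda\le1$, the squared bias is at least of order $\theta^2$. The
variance is of order $\varepsilon^2\min(\theta^{-5/4},d^5)$. Hence no choice of
$\lambda$ improves on the rate $\varepsilon^{16/13}$. For $\nu>4$, the self-trained
covariance beats every such scalar choice by a power of $\varepsilon$.

\subsection{Faster decay}
If $\sigma_k^{-2}=\exp(k^\theta)$ with $0<\theta\le1$, then $W_k/w_k\asymp k^{1-\theta}$
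in the norm of $X$. For $\theta<\frac12$ the middle term of \eqref{eq:main} is again
$O(\varepsilon^2)$, uniformly in $d$. For $\theta>\frac12$,
Theorem~\ref{thm:sharp}(ii) rules out a dimension-free bound from the diffuse start. If
training and error both use the prediction norm, then
$\Omega_\infty(c)\le\varepsilon^2/c$ for every operator.

\section{Conclusion}\label{sec:conc}

For mildly ill-posed linear problems, the ensemble can replace ground-truth data in
learning a Tikhonov regularizer. The worst-case cost is the factor
$(1+\sqrt{1-\tau})^2$ in mean squared error. Inflation lowers this factor from $4$
towards $1$, but it must stop short of Bayesian calibration.

Our arguments use the singular basis and the monotonicity of the training map. They do
not cover nonlinear forward maps, or a prior eigenbasis unrelated to $A$. The
ensemble size in Proposition~\ref{prop:stoch} has not been optimized, and the
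behaviour of Algorithm~\ref{alg} with perturbed observations, fixed $J$ and
$n\to\infty$ is not determined here.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

All noise terms are controlled by one random variable.

\begin{lemma}\label{lem:Z}
For $\delta\in(0,1]$, let $Z$ be the smallest nonnegative number such that, for all
$0\le i<N\le d$,
\begin{align}
\Bigl|\sum_{k\le N}w_k(\xi_k^2-1)\Bigr|&\le\delta W_N+Z,\label{eq:Za}\\
\Bigl|\sum_{i<k\le N}w_k\mu_k\xi_k\Bigr|
&\le\delta\sum_{i<k\le N}w_k\mu_k^2+\delta W_N+Z.\label{eq:Zb}
\end{align}
Then $\E Z\le9\delta^{-1}\Omega_d(\delta^2/8)$.
\end{lemma}

\begin{proof}
Fix $N$. We have $\log\E e^{\theta(\xi_1^2-1)}\le2\theta^2$ for $|\theta|\le\frac14$.
Apply Chernoff's bound with parameter $\delta/(4w_N)$. It shows that the left-hand
side of \eqref{eq:Za} exceeds $\delta W_N+x$ with probability at most
\[
2\exp\Bigl(-\frac{\delta^2W_N}{8w_N}-\frac{\delta x}{4w_N}\Bigr).
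\]
Next let $\theta=2\delta/w_N$. As $i$ decreases,
$\exp\bigl(\theta\sum_{i<k\le N}w_k(\pm\mu_k\xi_k-\delta\mu_k^2)\bigr)$ is a
supermartingale. By the maximal inequality, \eqref{eq:Zb} with $x$ in place of $Z$
fails for some $i$ with probability at most $2\exp(-\theta(\delta W_N+x))$. Integrate
both bounds over $x>0$ and sum over $N$.
\end{proof}

Let $f\in[0,1]^d$ and write $f=\int_0^1\one_{\{f>x\}}\,dx$. If $f$ is nonincreasing,
\eqref{eq:Za} gives
\begin{equation}\label{eq:Zc}
|\av{f(\xi^2-1)}|\le\delta\av f+Z .
\end{equation}
If $f$ is nondecreasing on $\{1,\dots,N\}$ and zero afterwards, \eqref{eq:Zb} gives
\begin{equation}\label{eq:Zd}
|\av{f\mu\xi}|\le\delta\av{f\mu^2}+\delta W_N+Z .
\end{equation}

For the proof of the theorem, put $\kappa_0=(1+a)^2<\kappa$ and $\delta=a^3$. Define
\begin{equation}\label{eq:ell}
\ell(s,x)=(1-s)^2(x-1)+s^2=1-\frac1x+\frac{((1-s)x-1)^2}x .
\end{equation}

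\subsection*{Step 1: the scalar iteration}
We claim that there are $n_0$ and $c>0$, depending only on $\rho,h,a$, such that for
$n_0\le n\le\infty$ and $s=\psi_n(x)$,
\begin{align}
&s\le e^{-cn}&&\text{if }x<\kappa_0,\label{eq:A}\\
&(1-s)x\le4\quad\text{and}\quad\ell(s,x)\le\kappa(1-1/x)&&\text{if }x\ge\kappa_0.\label{eq:B}
\end{align}

For finite $n$, the function $\psi_n$ is continuous and nondecreasing. Moreover
$\psi_n\downarrow\phi_\tau$. Indeed $f_0(1)\ge1$, and $f_n(p_n)\ge p_n$ implies
$p_n\le p_{n+1}\le f_n(p_n)\le f_{n+1}(p_{n+1})$.

For \eqref{eq:A} it suffices to consider $x=\kappa_0$, where $s_n\to0$. Put
$P_n=T_n/s_n$ and $\omega_n=T_ns_n=T_n^2/P_n$. Since
$s_n^2x+\tau_ns_n=(1+x\omega_n)/P_n$, equation \eqref{eq:kalman} gives
\[
\frac{P_{n+1}}{P_n}\ge\rho+\frac h{1+x\omega_n}.
\]
If $\rho<1$, then $\omega_n\to0$, and the right-hand side tends to $\rho+h$. This
exceeds $1$ because $\tau<1$. If $\rho=1$, then $T_n=(n+1)h$ and $\omega_n=o(n)$. Hence
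for large $n$
\[
\frac{\omega_{n+1}}{\omega_n}\le\Bigl(1+\frac1{n+1}\Bigr)^2
\Bigl(1+\frac h{1+x\omega_n}\Bigr)^{-1}\le1,
\]
so $\omega_n$ is bounded. In both cases $P_n$ grows geometrically, which proves
\eqref{eq:A}.

For \eqref{eq:B}, first let $s=\phi_\tau(x)$. If $1\le x<\kappa$, then $s=0$ and
$\ell=x-1\le\kappa(1-1/x)$. If $x\ge\kappa$, then $Q_\tau(s)=x$ and $s\ge b/(1+b)$, so
\[
(1-s)x=1+b^2(1-s)/s\in(1,1+b].
\]
The last term in \eqref{eq:ell} is then at most $b^2/x$, and
$b^2\le(\kappa-1)^2\le(\kappa-1)(x-1)$. Hence
\begin{equation}\label{eq:ellphi}
\ell(\phi_\tau(x),x)\le\kappa(1-1/x)\qquad(x\ge1).
\end{equation}
The same two cases show that $(1-\phi_\tau(x))x\le4$, and that
$\phi_\tau(x)<\phi_1(x)$ for $x>1$. Since $\psi_n\ge\phi_\tau$, the first inequality of
\eqref{eq:B} follows.

The function $\ell$ is convex in $s$, and $\ell(1,x)=1$. So for
$x\ge\kappa/(\kappa-1)$, the second inequality holds for all $s\in[\phi_\tau(x),1]$. For
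every $x>1$ it holds for all $s\in[\phi_\tau(x),\phi_1(x)]$. The increasing open sets
$\{\psi_n<\phi_1\}$ cover the compact interval $[\kappa_0,\kappa/(\kappa-1)]$, so one of
them contains it. This proves \eqref{eq:B}.

\subsection*{Step 2: a pathwise bound}
The set $D=\{k:q_k\ge\kappa_0\}$ has the form $\{1,\dots,N\}$, possibly with $N=0$. Put
\begin{equation}\label{eq:Bdef}
B=\av{\mu^2\one_{D^c}}+\kappa_0\av{(1-1/q)\one_D}\ \ge\ \av{\mu^2\one_{D^c}}+2aW_N .
\end{equation}
Let $s=\psi_n(q)$, which is an ordered filter. Off $D$, convexity and \eqref{eq:A} give
\[
(sz-\mu)^2=(s\xi-(1-s)\mu)^2\le\mu^2+e^{-cn}\xi^2 .
\]
On $D$ we use the identity $(sz-\mu)^2=(1-s)^2z^2+(2s-1)\xi^2-2(1-s)\mu\xi$. By
Lemma~\ref{lem:iso}(i), we may replace $z^2$ by $q$ after summation. Thus
\[
\av{(sz-\mu)^2\one_D}=\av{\ell(s,q)\one_D}+\av{(2s-1)\one_D(\xi^2-1)}
-2\av{(1-s)\one_D\mu\xi}.
\]
By \eqref{eq:Zc}, the second term is at most $3(\delta W_N+Z)$. By \eqref{eq:B} and
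\eqref{eq:Za},
\[
\av{(1-s)\one_D\mu^2}\le2\av{(1-s)q\one_D}+2\av{\xi^2\one_D}\le12W_N+2Z .
\]
So by \eqref{eq:Zd}, the third term is at most $26(\delta W_N+Z)$. Using \eqref{eq:B}
for the first term, and $\delta W_N\le a^2B/2$, we conclude that
\begin{equation}\label{eq:path}
\|m_n-\mu\|^2\le(\kappa+15a^2)B+29Z+e^{-cn}\av{\xi^2}.
\end{equation}

\subsection*{Step 3: comparison with the oracle}
Let $t$ be an ordered filter with $\cR(t)=\cR_d^*$. Put
\[
g=\bigl(1-\kappa_0(1-t)^2\bigr)_+\in\cM,\qquad D'=\{g>0\}=\{1,\dots,N'\}.
\]
On $D'$ we have $t>a/(1+a)$, and off $D'$ we have $\kappa_0(1-t)^2\ge1$. Therefore
\begin{equation}\label{eq:Dp}
W_{N'}\le\kappa_0a^{-2}\cR_d^*,\qquad \av{\mu^2\one_{(D')^c}}\le\kappa_0\cR_d^* .
\end{equation}
In each coordinate,
\begin{equation}\label{eq:point}
\bigl(q-1-\kappa_0(1-1/q)\bigr)\one_D\ \ge\ g(q-1)-\kappa_0t^2 .
\end{equation}
Indeed, the left-hand side is nonnegative, which settles the case $g=0$. For $g>0$ and
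$q\ge\kappa_0$, the claim reads $\ell(t,q)\ge1-1/q$, which holds by \eqref{eq:ell}. For
$g>0$ and $q<\kappa_0$, note that the right-hand side increases with $q$, and is
nonpositive at $q=\kappa_0$ by the preceding case.

We sum \eqref{eq:point}. Lemma~\ref{lem:iso}(i) gives $\av{q\one_D}=\av{z^2\one_D}$ and
$\av{gq}\ge\av{gz^2}$, so
\begin{align*}
B&\le\av{\mu^2\one_{D^c}}+\av{(\one_D-g)(z^2-1)}+\kappa_0\av{t^2}\\
&\le\kappa_0\cR_d^*+\av{(\one_D-g)(\xi^2-1+2\mu\xi)} .
\end{align*}
The second line uses $1-g\le\kappa_0(1-t)^2$. Since $g$ and $D'$ are deterministic,
\[
\E B\le\kappa_0\cR_d^*+\E\av{\one_D(\xi^2-1)}+2\E\av{(\one_D-\one_{D'})\mu\xi}.
\]
The symmetric difference of $D$ and $D'$ is an interval ending at $\max(N,N')$, and it
is contained in $D^c$ or in $(D')^c$. Hence \eqref{eq:Za}, \eqref{eq:Zb},
\eqref{eq:Bdef} and \eqref{eq:Dp} give
\[
\E B\le\kappa_0\cR_d^*+3\delta\,\E W_N+2\delta\,(\E B+\kappa_0\cR_d^*+W_{N'})+3\E Z .
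\]
The variable $B$ is bounded, and $3\delta W_N+2\delta B\le2a^2B$. Using \eqref{eq:Dp}
once more,
\[
(1-2a^2)\,\E B\le\kappa_0(1+2a+2a^3)\cR_d^*+3\E Z .
\]
We insert this in \eqref{eq:path}. For $a\le\frac1{10}$ and $1\le\kappa\le4$,
\[
\frac{(1+15a^2)(1+a)^2(1+2a+2a^3)}{1-2a^2}\le e^{5.75a}\le1+8a,\qquad
\frac{3(\kappa+15a^2)}{1-2a^2}+29\le42 .
\]
Thus $\E\|m_n-\mu\|^2\le(1+8a)\kappa\cR_d^*+42\,\E Z+e^{-cn}W_d$, and
Lemma~\ref{lem:Z} completes the proof. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

(i) Choose $x>0$ with $\kappa'<1+x<\kappa$. Let $\mu_k^2=x$ for $k\le d$, and $\mu_k=0$
otherwise. Then $\cR_d^*=xW_d/(1+x)$. Write $\{q\ge\kappa\}=\{1,\dots,N\}$. Since
$x\le3$, Lemma~\ref{lem:iso}(i), \eqref{eq:Za} and \eqref{eq:Zb} give
\[
\kappa W_N\le\sum_{k\le N}w_kz_k^2\le(1+x+9\delta)W_N+3Z .
\]
Taking $9\delta<\kappa-1-x$, we see from Lemma~\ref{lem:Z} that $\E W_N$ is bounded
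uniformly in $d$. The limit $m_\infty$ vanishes beyond $N$, so
\[
\E\|m_\infty-\mu\|^2\ge x(W_d-\E W_N)=(1+x)\cR_d^*-O(1).
\]
Since $\cR_d^*\to\infty$, the claim follows.

\smallskip
(ii) Suppose that $\xi_k^2\ge4W_k/w_k$. Then $q_k\ge4$ by \eqref{eq:minmax}. Hence
$s_{n,k}\ge\phi_0(4)=\frac12$, and $m_{n,k}^2\ge1$. It remains to use
$\Prob(\xi_k^2\ge x)\ge e^{-x}$ for $x\ge4$, and to sum over $k$.

\smallskip
(iii) Put $S_N=\sum_{k\le N}w_kz_k^2$ and $V_N^2=\sum_{k\le N}w_k^2$. We have
$\phi_\tau\ge\phi_1$, and the function $(x-1)_+^2/x$ is convex and nondecreasing.
Lemma~\ref{lem:iso}(i) and Jensen's inequality on $\{1,\dots,N\}$ give, for every
$N\le d$,
\[
\|m_\infty\|^2=\av{\phi_\tau(q)^2q}\ge\av{(q-1)_+^2/q}\ge\frac{(S_N-W_N)_+^2}{S_N}.
\]
Both $W_N$ and $V_N$ are at most $V_N^2/w_1$. So if $S_N-W_N\ge xV_N$ with $x>0$, the
right-hand side is at least $w_1x^2/(1+x)$. It therefore suffices to prove that
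$\limsup_N(S_N-W_N)/V_N=\infty$ almost surely.

Let $X_N=V_N^{-1}\sum_{k\le N}w_k(\xi_k^2-1)$, and fix $x>0$. We claim that
$\inf_N\Prob(X_N>x)>0$. If $w_N/V_N\le\theta$ for a small $\theta=\theta(x)$, this follows
from the Berry--Esseen theorem. Otherwise the last summand exceeds $x+2$ with
probability at least $\Prob(\xi_1^2-1>(x+2)/\theta)$. Independently, the other summands
add up to at least $-2$ with probability at least $\frac12$, by Chebyshev's
inequality. This proves the claim.

The symmetry $\xi\mapsto-\xi$ preserves $X_N$ and reverses the sign of
$\sum_{k\le N}w_k\mu_k\xi_k$. Hence
\[
\Prob(S_N-W_N>xV_N)\ge\tfrac12\Prob(X_N>x).
\]
So the upper limit is at least $x$ with positive probability. It is a tail variable,
because $V_N\to\infty$. Kolmogorov's zero--one law finishes the proof.

\smallskip
(iv) Each coordinate now follows \eqref{eq:scalar} with $x=z_k^2$, so the limit is
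$\phi_\tau(z^2)z$. Its squared norm is at least $w_1\#\{k\le d:|z_k|\ge2\}$. The events
$\{|z_k|\ge2\}$ are independent, with probabilities at least $\Prob(|\xi_1|\ge2)$.
Almost surely infinitely many of them occur. \qed

\section{Proof of Proposition \ref{prop:stoch}}\label{app:stoch}

Constants $C$ depend only on $h$. Hats denote quantities of the stochastic ensemble,
and $P$ denotes the inverse of a covariance. Put
\[
\omega=C\sqrt{\frac{d+\log((n+1)/\beta)}J},\qquad \Delta=Cn^{5/2}(1+|z|)\,\omega .
\]
If the constant in the proposition is large enough, its proviso makes $n\omega$ and
$\Delta$ as small as is needed below.

\emph{Sampling error.} Let $(\check m_{i+1},\check C_{i+1})$ be the exact update
\eqref{eq:kalman} of $(\hat m_i,\hat C_i)$ with $\hat R_{i+1}$. Put
$(\check m_0,\check C_0)=(m_0,C_0)$. Then
\[
\check C_{i+1}=\rho^{-1}(I-K_iF)\hat C_i(I-K_iF)^\top+K_i\Sigma K_i^\top .
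\]
Express the matrix of new deviations from the mean in an orthonormal basis of
$(1,\dots,1)^\perp\subset\R^J$, and multiply it by $(J\check C_{i+1})^{-1/2}$. Given
the past, it has the form $U+VG/\sqrt J$. Here $UU^\top+VV^\top=I$, and $G$ is a
$2d\times(J-1)$ standard Gaussian matrix. Likewise
$\check C_{i+1}^{-1/2}(\hat m_{i+1}-\check m_{i+1})=Vg/\sqrt J$, with a standard
Gaussian vector $g\in\R^{2d}$.

The singular values of an $l\times l'$ standard Gaussian matrix with $l\ge l'$ are
within $\sqrt{l'}+x$ of $\sqrt l$, with probability at least $1-2e^{-x^2/2}$
\cite[Corollary~5.35]{Ver12}. We apply this to $G$, to its restriction to the row
space of $U$, to $g$, and to the initial sample. With probability at least $1-\beta$,
for all $i\le n$,
\[
e^{-\omega}\check C_i\preceq\hat C_i\preceq e^{\omega}\check C_i,\qquad
|\check P_i^{1/2}(\hat m_i-\check m_i)|\le\omega .
\]
We work on this event.

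\emph{Accumulation.} Let $\tilde m_i=\tilde s_iz$ and
$\tilde C_i=\tau_i\diag(\tilde s_i)$ solve \eqref{eq:kalman} from $(m_0,C_0)$, with the
realized matrices $\hat R_i$. By induction,
$e^{-(i+1)\omega}\tilde P_i\preceq\hat P_i\preceq e^{(i+1)\omega}\tilde P_i$.
Subtracting the two equations for the means gives
\[
\check P_{i+1}(\check m_{i+1}-\tilde m_{i+1})
=\rho\hat P_i(\hat m_i-\tilde m_i)+\rho(\hat P_i-\tilde P_i)(\tilde m_i-\tilde m_{i+1}).
\]
We have $\rho\hat P_i\preceq\check P_{i+1}$ and $\rho\tilde P_i\preceq\tilde P_{i+1}$. Also
$|\tilde P_i^{1/2}\tilde m_i|^2\le T_i|z|^2\le(n+1)h|z|^2$. Hence
\[
|\check P_{i+1}^{1/2}(\check m_{i+1}-\tilde m_{i+1})|
\le|\hat P_i^{1/2}(\hat m_i-\tilde m_i)|+Cn^{3/2}\omega|z| .
\]
Adding the sampling errors and iterating, we obtain
$|\tilde P_i^{1/2}(\hat m_i-\tilde m_i)|\le\Delta$ for $i\le n$.

\emph{Feedback.} Since $\tilde C_i$ is diagonal, the last bound implies
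\[
|\hat m_{i,k}^2-\tilde m_{i,k}^2|
\le(\Delta+\Delta^2)\bigl(\tilde m_{i,k}^2+(\tilde C_i)_{kk}\bigr).
\]
So $\hat e_i$ is within a factor $e^{C\Delta}$ of $\tilde s_i^2z^2+\tau_i\tilde s_i$. Put
$x_i=\max_k|\log(\tilde s_{i,k}/s_{i,k})|$. Then $\hat e_i$ is within a factor
$e^{2x_i+C\Delta}$ of $e_i$. By \eqref{eq:minmax}, the same holds for their
projections. Equation \eqref{eq:s} gives $x_{i+1}\le2x_i+C\Delta$, and hence
$x_n\le C2^n\Delta$. Finally,
\[
|\hat m_n-m_n|\le h^{-1/2}\Delta+x_n|z|\le C2^nn^{5/2}(1+|z|)^2\omega ,
\]
which implies the assertion. \qed

\section{Proof of Theorem \ref{thm:scalar}}\label{app:scalar}

If $e'\le e$, then $\cL(t_\lambda;e)-\cL(t_\lambda;e')$ is nondecreasing in $\lambda$.
Hence the smallest minimizer for $e'$ is at least the one for $e$. We have
$\lambda_1\ge\lambda_0$. If $\lambda_0\le\dots\le\lambda_{n+1}$, then
$\bar\lambda_{n+1}\ge\bar\lambda_n$, so $e_{n+1}\le e_n$ and
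$\lambda_{n+2}\ge\lambda_{n+1}$. Thus $\lambda_n$ and $\bar\lambda_n$ increase to a
common limit $\hat\lambda$. With $s=t_{\hat\lambda}$ we have $m_n\to sz$ and
$e_n\to s^2z^2$.

Since $\cR(t_{2\lambda})\le4\cR(t_\lambda)$, it suffices to compare with $t=t_\lambda$
for a fixed $\lambda\ge2\lambda_0$. As in the analysis of Lepskii's method
\cite{Lep90}, we treat under- and oversmoothing separately. Let $\delta=1/(4K)$.

\emph{The case $\hat\lambda\le\lambda$.} The derivative \eqref{eq:deriv} is nonnegative
at each $\lambda_{n+1}$. We pass to the limit, and use $z^2\le2\mu^2+2\xi^2$ and
$s(1-s)\le\frac14$:
\[
\av{s^2(1-s)}\le\av{s^3(1-s)^2z^2}\le2\av{(1-s)^2\mu^2}+\tfrac12\av{s^2(1-s)\xi^2}.
\]
Here $\av{(1-s)^2\mu^2}\le\cR(t)$. Applying \eqref{eq:Zc} to $s^2$ and to $s^3$ gives
\[
\tfrac12\av{s^2(1-s)}\le2\cR(t)+\delta\av{s^2}+Z .
\]
By \eqref{eq:reg}, $\av{s^2}\le4K(2\cR(t)+Z)$. Another use of \eqref{eq:Zc} yields
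\[
\|sz-\mu\|^2\le2\cR(t)+4\av{s^2}+2Z\le CK(\cR(t)+Z).
\]

\emph{The case $\hat\lambda>\lambda$.} Let $\theta\in[\lambda,\hat\lambda)$, and choose $n$
with $\lambda_n\le\theta<\lambda_{n+1}$. Then $e_n\ge t_\theta^2z^2$. Since
$\lambda_{n+1}$ does at least as well as $\theta/2$ in the training loss,
\[
\av{((1-t_\theta)^2-(1-t_{\theta/2})^2)e_n}\le\av{t_{\theta/2}^2}\le4\av{t_\theta^2}.
\]
We have $1-t_{\theta/2}=(1-t_\theta)/(1+t_\theta)$, so the difference of squares is at
least $\frac34t_\theta(1-t_\theta)^2$. With \eqref{eq:reg} we get
\[
\av{t_\theta^3(1-t_\theta)^2z^2}\le6K\av{t_\theta^2(1-t_\theta)}.
\]
Integrate this against $d\theta/\theta$ over $[\lambda,\hat\lambda)$, using
$\theta\,\partial_\theta t_\theta=-t_\theta(1-t_\theta)$. The result is
\[
\Bigl\langle z^2\int_s^tx^2(1-x)\,dx\Bigr\rangle\le3K\av{t^2}\le3K\cR(t).
\]
In coordinates with $t\ge\frac12$, the integral over $[(s+t)/2,t]$ is already at least
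$(t-s)^2/128$. In coordinates with $t<\frac12$ we use $(t-s)^2z^2\le t^2z^2$, whose
expectation is at most $(1-t)^2\mu^2+t^2$. Therefore
\[
\E\bigl[\|(t-s)z\|^2\one_{\{\hat\lambda>\lambda\}}\bigr]\le(384K+1)\cR(t).
\]
Finally, $\|sz-\mu\|^2\le2\|tz-\mu\|^2+2\|(t-s)z\|^2$. Adding the two cases and applying
Lemma~\ref{lem:Z} proves the theorem. \qed

\end{document}
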